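\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\usepackage[margin=2.6cm]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\ty}{\tilde{y}}

\begin{document}

\title[A short proof of consistent local variable selection]{A short proof of consistency for local variable selection under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rossell, Seong, Saez and Guindani bound the expected posterior probability of wrong models in a high-dimensional Gaussian regression whose errors are in truth only sub-Gaussian. They integrate tail inequalities, separately for three classes of models. We obtain the three rates from one fractional moment of the Bayes factor, which requires a completed square and a Gaussian integral. Five of the original conditions become unnecessary. The theorem is false exactly as printed: a constant $1/2$ in an exponent must be $1/8$, prior shrinkage must be controlled, and the sample size threshold must depend on the exponent. We prove the theorem with these corrections, and show by examples that each of them is forced.
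\end{abstract}

\maketitle

\noindent{\it Keywords:} Bayesian model selection, Bayes factor, fractional moment, misspecification, sub-Gaussian errors

\bigskip

Local variable selection asks in which regions of a coordinate, such as age or time, a covariate affects an outcome. \cite{rssg} use orthogonal cut splines to turn this question into a choice among subsets of regression coefficients. Their main result, Theorem 2, gives rates at which the posterior distribution discards wrong subsets, when the dimension grows and the error distribution is misspecified. We call that paper the source. All references are to its arXiv version, which we have not compared with the journal version.

This note has two purposes. The first is to give a short proof of that theorem. The whole argument is in Sections \ref{sec:aux}, \ref{sec:proof_moment} and \ref{sec:proof_pp}, and it relies on no cited result. The second is to repair the statement. The printed version has counterexamples, so we cannot prove it verbatim. We make three corrections and show in Section \ref{ssec:necessary} that none can be avoided. In every other respect our bounds are at least as strong as the printed ones, and Conditions (B3)--(B7) of the source are not used.

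The only earlier proof that we know is that of the source. It follows \cite{rossell} in writing an expected posterior probability as an integral of tail probabilities, and it rests on seven auxiliary lemmas and two propositions. The tools that replace these are known. Bounding a posterior model probability by a fractional power of the posterior odds is a form of the method of \cite{chernoff}, used for empirical Bayes posteriors by \cite{bn19,bn20}. \cite{mmw} make related moment calculations for fractional likelihoods. Linearizing a sub-Gaussian quadratic form with an auxiliary Gaussian vector is the device of \cite{hkz}. Closest to our single-model bound, \cite{rad} applies Chernoff's method to two least-squares fits of equal size with Gaussian errors. He analyses the spectrum of a difference of projections, and obtains the constant $(3-2\sqrt2)/2$ where we obtain $1/8$.

What shortens the proof is to compare each model with the true mean, rather than with the fitted optimal model. A single projection then remains, and the linear term in the errors is orthogonal to the quadratic term. One Gaussian integral therefore handles all models at once. No tail inequality, union of two models or difference of projections is needed.

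Regarding notation, $\|\cdot\|$ is the Euclidean norm, $|A|$ is a determinant, and $A\preceq B$ means that $B-A$ is positive semi-definite. We write $\xi\sim SG(0,\omega)$ if $E\exp(\beta^T\xi)\le\exp(\omega\|\beta\|^2/2)$ for all vectors $\beta$. Constants depend neither on the sample size $n$ nor on the model. All other quantities may vary with $n$.

\section{Framework}
\label{sec:framework}

Let $y\in\mathbb{R}^n$ be the outcome and $W$ a fixed $n\times q$ design matrix. The cut structure of $W$ plays no role in the theorem. A model is a subset $\gamma\subseteq\{1,\ldots,q\}$ of size $|\gamma|_0\le\bar q\le q$, and $W_\gamma$ holds the corresponding columns. The likelihood and priors are
\begin{align}
y\mid\eta_\gamma,\gamma\sim N(W_\gamma\eta_\gamma,\Sigma),\qquad
\eta_\gamma\mid\gamma\sim N(0,gV_\gamma),\qquad
p(\gamma)\propto q^{-c|\gamma|_0}\binom{q}{|\gamma|_0}^{-1},
\label{eq:model}
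\end{align}
where $\Sigma$ and $V_\gamma$ are given positive-definite matrices, $g>0$ and $c\ge0$.

The optimal model $\gamma^*$ has size $s=|\gamma^*|_0$ and coefficients $\eta^*$. As in the source, the data-generating distribution $F$ satisfies $y-W_{\gamma^*}\eta^*\sim SG(0,\omega)$ for a constant $\omega>0$. Let $\tau$ be the largest eigenvalue of $\Sigma^{-1}$ and $\kappa=\max\{\omega\tau,1\}$, and put
\[
\ty=\Sigma^{-1/2}y,\qquad \tW_\gamma=\Sigma^{-1/2}W_\gamma,\qquad \mu=\tW_{\gamma^*}\eta^*,\qquad \xi=\ty-\mu .
\]
Since $\|\Sigma^{-1/2}\beta\|^2\le\tau\|\beta\|^2$, we have $\xi\sim SG(0,\kappa)$. Let $H_\gamma$ be the orthogonal projection onto the column space of $\tW_\gamma$. The signal missed by $\gamma$ is $\lambda_\gamma=\|(I-H_\gamma)\mu\|^2$, and the Bayes factor is $B_{\gamma\gamma^*}=p(y\mid\gamma)/p(y\mid\gamma^*)$. A model is overfitted if it strictly contains $\gamma^*$, in which case $\lambda_\gamma=0$.

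\section{Theoretical results}

\subsection{Bayes factors}

The following conditions are those of the source.

\begin{enumerate}[leftmargin=*,label=(A\arabic*)]
\item Each $\tW_\gamma$ has rank $|\gamma|_0$.
\item The eigenvalues of each $V_\gamma\tW_\gamma^T\tW_\gamma/n$ lie in $[c_1,c_2]$, for constants $c_1,c_2>0$.
\item $\tau$ is bounded away from $0$ and $\infty$.
\item $gn\to\infty$.
\item For $\gamma\ne\gamma^*$ and some $b_n\to\infty$, reading $0/\log 0$ as $0$,
\[
\frac{\lambda_\gamma}{2\log\lambda_\gamma}+\frac{|\gamma|_0-s}{2}\log(gn)-\omega\tau|\gamma|_0\log b_n\to\infty .
\]
\end{enumerate}

Condition (A2) lets two models shrink the same signal by different amounts. The extreme shrinkage factors, and a measure of their effect on the signal, are
\[
a_i=\frac{c_i\,gn}{1+c_i\,gn}\quad(i=1,2),\qquad
\Delta=\Big(\frac1{a_1}-\frac1{a_2}\Big)\|\mu\|^2=\Big(\frac1{c_1}-\frac1{c_2}\Big)\frac{\|\mu\|^2}{gn}.
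\]
The next bound is the core of the note. It shows a polynomial penalty for extra parameters and an exponential penalty for missed signal.

\begin{prop}
\label{prop:moment}
Assume (A1), (A2) and $gn\ge1$. Let $\nu\in(0,1)$, $\rho=(1-\nu)/\kappa$ and $k=\max\{1+c_2,1/c_1\}/\nu$. Every model $\gamma$ of size $m$ satisfies
\[
E_F\big(B_{\gamma\gamma^*}^{\rho}\big)\le e^{\Delta}\,k^{s+m}\,(gn)^{-\rho(m-s)/2}\,e^{-a_2\nu\rho\lambda_\gamma/2}.
\]
\end{prop}

Markov's inequality then gives the rates in Theorem 1 of the source. We do not need them for the main result. The provisos involving $\Delta$ are not in the source, but both parts fail if they are simply omitted (Section \ref{ssec:ex_shrink}).

\begin{thm}
\label{thm:bf}
Assume (A1)--(A5). Let $m=|\gamma|_0$ and $d_n\to\infty$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $\gamma$ is overfitted and $s+\Delta=o(\log d_n)$, then
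\[
P_F\big(B_{\gamma\gamma^*}\ge\{d_n/(gn)\}^{(m-s)/2}\big)\to0.
\]
\item If $\gamma^*\not\subseteq\gamma$ and $1+\Delta=o(\lambda_\gamma)$, then for fixed $\delta>0$ and any $k_2$ bounded away from $0$ and $\infty$,
\[
P_F\Big(B_{\gamma\gamma^*}\ge(gnk_2)^{-(m-s)/2}\exp\Big\{-\frac{(1-\delta)\lambda_\gamma}{2\log\lambda_\gamma}+\omega\tau m\log d_n\Big\}\Big)\to0 .
\]
\end{enumerate}
\end{thm}

\subsection{Model selection consistency}

Consider the sets
\[
S_0=\{\gamma:\gamma\supsetneq\gamma^*\},\qquad
S_1=\{\gamma\ne\gamma^*:|\gamma|_0\le s\},\qquad
S_2=\{\gamma:|\gamma|_0>s\}.
\]
The source adds a non-inclusion constraint to the last two, so our sets contain theirs. The signal strength and the prior penalty per parameter are
\[
\underline\lambda=\min_{\gamma\in S_1}\frac{\lambda_\gamma}{\max\{s-|\gamma|_0,1\}},\qquad h=q^{c+1}(gn)^{1/2}.
\]
We keep two of the seven further conditions of the source, and add one.

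\begin{enumerate}[leftmargin=3em]
\item[(B1)] $s\le\bar q$.
\item[(B2)] $\omega\tau>1$, so that $\kappa=\omega\tau$.
\item[(C)] $\Delta=o(\log h)$.
\end{enumerate}

Condition (C) always holds for Zellner's prior, where $c_1=c_2$. It holds for every prior satisfying (A2) if $g$ is bounded away from zero and $\|E_F(y)\|^2=O(n)$, since then $\Delta=O(1)$. This covers the default $g=1$ with any bounded regression function. A stronger condition of the same type is (D2) in the preprint of \cite{rossell}.

\begin{thm}
\label{thm:pp}
Assume (A1)--(A4), (B1), (B2) and (C), and fix $\epsilon\in(0,1)$. There is an $n_0$ such that the following hold for all $n\ge n_0$ and $0\le r\le(1-\epsilon)/(\omega\tau)$.

\underline{Part (i).} If (A5) also holds, then
\[
E_F(\pr(S_0\mid y))\le qh^{-r}=\frac{1}{q^{r(c+1)-1}(gn)^{r/2}}.
\]

\underline{Part (ii).}
\[
E_F(\pr(S_1\mid y))\le\exp\Big\{-\frac{(1-\epsilon)\underline\lambda}{8\omega\tau}+[s(1+\epsilon)+c]\log q+\frac12\log(gn)\Big\}.
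\]

\underline{Part (iii).} If $S_2$ is not empty, then
\[
E_F(\pr(S_2\mid y))\le q^{s+1}h^{-r}\le\frac{\bar q^{\,r}}{q^{cr-1-s}(q-s)^r(gn)^{r/2}}.
\]

Without (C), the three bounds hold after multiplication by $e^\Delta$.
\end{thm}

The printed bounds carry an additional constant multiple of $s+1$ in Parts (i) and (iii), and a factor $9$ in Part (ii). Every wrong model lies in $S_1\cup S_2$. Hence $p(\gamma^*\mid y)\to1$ in $L_1$ whenever the last two bounds vanish.

Condition (A5) enters only through its consequence $s=o(\log(gn))$. For the specific Gaussian priors proposed in the source, Section \ref{sec:alternative} removes that restriction too.

\subsection{Necessity of the corrections}
\label{ssec:necessary}

Theorem \ref{thm:pp} departs from the printed statement in three ways. Part (ii) has $8\omega\tau$ in place of $2\omega\tau$, Condition (C) is added, and $n_0$ depends on the gap between $r$ and $1/(\omega\tau)$. The examples below all have $\Sigma=I$, $g=c=1$ and independent $N(0,\omega)$ errors, for any fixed $\omega>1$. We call an example admissible if it satisfies all of (A1)--(A5) and (B1)--(B7) in the source.

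\begin{prop}
\label{prop:examples}
\hfill
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For each $\phi\in[0,1)$ there is an admissible example with $q=2$, $\Delta=0$, $\underline\lambda=n(1-\phi^2)$ and
\[
E_F(\pr(S_1\mid y))\ge\exp\Big\{-\frac{(1+o(1))\underline\lambda}{4(1+\phi)\omega}\Big\}.
\]
\item For each $i\in\{0,1,2\}$ there is an admissible example in which the printed bound for $S_i$ tends to $0$, but $E_F(\pr(S_i\mid y))\to1$.
\item Let $\theta_n=(\log n)^{1/2}$, or $\theta_n=\alpha\log n$ with $\alpha\in(0,1)$. There are two examples satisfying (A1)--(A4), with $q=\bar q=s+1$, such that for large $n$
\[
E_F(\pr(S_0\mid y))\ge n^{-1/(2\omega)}e^{\theta_n/(5\omega)}.
\]
The first is admissible and has $s=1$, $\Delta=\theta_n$. The second has $s=\lceil\theta_n/\log2\rceil$, $\Delta=1/2$.
\end{enumerate}
\end{prop}

By (i), no constant smaller than $8$ is valid. By (ii), no part of the theorem survives the removal of (C). By (iii) with $\theta_n=\alpha\log n$, Part (i) of the theorem can fail once $\Delta$ or $s$ is an arbitrarily small fixed multiple of $\log h$. Finally, with $\theta_n=(\log n)^{1/2}$ the first example in (iii) satisfies (C). It contradicts the bound $O(n^{-1/(2\omega)})$ that would follow if one constant and one $n_0$ served all $r<1/\omega$.

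The corrections can be located in the original proof. When summing over small models, it absorbs $e^{-(1-\epsilon)\underline\lambda/(8\omega\tau)}$ into the smaller term $e^{-(1-\epsilon)\underline\lambda/(2\omega\tau)}$. It loses $\Delta$ in a step that inverts $H_\gamma-H_{\gamma^*}$, a matrix that is in general singular. It also fixes $\epsilon$ before choosing $n_0$, so the third correction only concerns the wording.

\section{Discussion}

The two regimes in Theorem \ref{thm:pp} are two choices of power in one inequality. Large models are discarded through the penalty $h^{-\rho}$, which calls for $\rho$ near $1/\kappa$. Small models are discarded through $\rho(1-\rho\kappa)\lambda_\gamma/2$, which is largest at $\rho=1/(2\kappa)$. This is the origin of the constant $8$.

The sub-Gaussian assumption of the source implies that $E_F(y)=W_{\gamma^*}\eta^*$, but our proof also allows a misspecified mean. Suppose only that $y-E_F(y)\sim SG(0,\omega)$, and that $\mu$ is the projection of $E_F(\ty)$ onto the column space of $\Sigma^{-1/2}W$. The vector $E_F(\ty)-\mu$ is orthogonal to every column. By \eqref{eq:bf} below, subtracting it from $\ty$ changes no Bayes factor, so both theorems remain valid. We have not treated an estimated $\Sigma$ or non-local priors.

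\section*{Supplementary material}

The remaining sections give the proofs, a variant of Theorem \ref{thm:pp}(i), and the counterexamples.

\section{Auxiliary results}
\label{sec:aux}

\begin{lemma}
\label{lem:mgf}
Let $\xi\sim SG(0,\kappa)$, let $H$ be an orthogonal projection of rank at most $m$, and let $u$ be a vector with $Hu=0$. For $0<t<1/\kappa$,
\[
E\exp\Big\{\frac t2\big(\|H\xi\|^2-2u^T\xi-\|u\|^2\big)\Big\}\le(1-t\kappa)^{-m/2}e^{-t(1-t\kappa)\|u\|^2/2}.
\]
\end{lemma}

\begin{proof}
Take $Z\sim N(0,I)$ independent of $\xi$. Integrating over $Z$ gives the equality below, and integrating over $\xi$ gives the inequality, since $HZ$ is orthogonal to $u$:
\[
E\,e^{t\|H\xi\|^2/2-tu^T\xi}=E\,e^{(t^{1/2}HZ-tu)^T\xi}\le E\,e^{\kappa(t\|HZ\|^2+t^2\|u\|^2)/2}.
\]
As $\|HZ\|^2$ is chi-squared, $E\,e^{t\kappa\|HZ\|^2/2}\le(1-t\kappa)^{-m/2}$. Multiply by $e^{-t\|u\|^2/2}$.
\end{proof}

\begin{lemma}
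\label{lem:geometric}
Let $x\ge0$ and $M\ge1$. Then $\min\{1,M\sum_{j\ge1}x^j\}\le2Mx$.
\end{lemma}

\begin{proof}
If $x\le1/2$ the series is at most $2x$. Otherwise $2Mx>1$.
\end{proof}

\section{Proof of Proposition \ref{prop:moment}}
\label{sec:proof_moment}

Under \eqref{eq:model}, $\ty\mid\gamma\sim N(0,I+K_\gamma)$ with $K_\gamma=g\tW_\gamma V_\gamma\tW_\gamma^T$. Writing $T_\gamma=I-(I+K_\gamma)^{-1}$,
\begin{align}
2\log B_{\gamma\gamma^*}=\log\frac{|I+K_{\gamma^*}|}{|I+K_\gamma|}+\ty^T(T_\gamma-T_{\gamma^*})\ty .
\label{eq:bf}
\end{align}
By (A1) and (A2), $K_\gamma$ has the same range as $H_\gamma$, and its $m$ non-zero eigenvalues lie in $[c_1gn,c_2gn]$. Hence $a_1H_\gamma\preceq T_\gamma\preceq a_2H_\gamma$, and likewise for $\gamma^*$. Since $gn\ge1$, the ratio of determinants is at most $(1+c_2)^sc_1^{-m}(gn)^{s-m}$.

Expanding $\|a_1H_{\gamma^*}\ty-a_2\mu\|^2\ge0$ and using $H_{\gamma^*}\mu=\mu$ gives
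\[
\ty^TT_{\gamma^*}\ty\ge a_1\|H_{\gamma^*}\ty\|^2\ge2a_2\mu^T\ty-\frac{a_2^2}{a_1}\|\mu\|^2=a_2\big(\|\ty\|^2-\|\xi\|^2\big)-a_2^2\Delta .
\]
Subtract this from $\ty^TT_\gamma\ty\le a_2\|H_\gamma\ty\|^2$. With $u=(I-H_\gamma)\mu$, we obtain
\begin{align*}
\ty^T(T_\gamma-T_{\gamma^*})\ty
&\le\Delta+a_2\big(\|\xi\|^2-\|(I-H_\gamma)\ty\|^2\big)\\
&=\Delta+a_2\big(\|H_\gamma\xi\|^2-2u^T\xi-\|u\|^2\big).
\end{align*}
Here $H_\gamma u=0$ and $\|u\|^2=\lambda_\gamma$. Apply Lemma \ref{lem:mgf} with $t=a_2\rho$, for which $1-t\kappa\ge\nu$:
\[
E_F\big(B_{\gamma\gamma^*}^\rho\big)\le\big\{e^\Delta(1+c_2)^sc_1^{-m}(gn)^{s-m}\big\}^{\rho/2}\,\nu^{-m/2}\,e^{-a_2\nu\rho\lambda_\gamma/2}.
\]
The result follows because $\rho\le1$. \qed

\section{Proof of Theorem \ref{thm:bf}}
\label{sec:proof_bf}

Apply Markov's inequality to $B_{\gamma\gamma^*}^\rho$ with $\nu=1/2$. By (A3), $\rho=1/(2\kappa)$ and $\rho\omega\tau$ are bounded away from zero. The probability in Part (i) is at most $e^\Delta k^{2s}(kd_n^{-\rho/2})^{m-s}$, which tends to $0$ since $m-s\ge1$.

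In Part (ii), $\lambda_\gamma\to\infty$, and (A5) gives $s\le m+o(\lambda_\gamma)$. The logarithm of the probability is thus at most
\[
\Delta+O(s+m)-\rho\omega\tau m\log d_n-\frac{a_2\lambda_\gamma}{8\kappa}+o(\lambda_\gamma)
\le m\{O(1)-\rho\omega\tau\log d_n\}-\frac{(1-o(1))\lambda_\gamma}{8\kappa},
\]
which tends to $-\infty$. \qed

\section{Proof of Theorem \ref{thm:pp}}
\label{sec:proof_pp}

By (A3) and (A4), $\kappa$ is bounded, $h\to\infty$ and $a_2\to1$. We may assume that $gn\ge1$ and that the set under study is not empty.

\subsection{Single model}

Take $\nu,\rho,k$ as in Proposition \ref{prop:moment}, with $\nu$ fixed, and let $x=qh^{-\rho}$. The posterior probability of $\gamma$ exceeds neither $1$ nor its posterior odds against $\gamma^*$. Hence $p(\gamma\mid y)\le\{B_{\gamma\gamma^*}p(\gamma)/p(\gamma^*)\}^\rho$. For a model of size $m=s+j$, where $j$ may have either sign, Proposition \ref{prop:moment} gives
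\begin{align}
E_F(p(\gamma\mid y))\le e^\Delta k^{s+m}\binom qs^{\rho}\binom qm^{-\rho}(q/h)^{\rho j}\,e^{-a_2\nu\rho\lambda_\gamma/2}.
\label{eq:single}
\end{align}
In Parts (i) and (iii) we take $\nu=\epsilon/2$, so that
\begin{align}
x\le h^{-\epsilon/(2\kappa)}\,qh^{-r}.
\label{eq:slack}
\end{align}

\subsection{Sum across overfitted models}

There are $\binom{q-s}{j}\le q^j$ overfitted models of size $m=s+j$, and $\binom qs/\binom qm=\binom ms/\binom{q-s}{j}$. The sum of \eqref{eq:single} over them is therefore at most
\begin{align}
e^\Delta k^{s+m}\binom ms x^j\le e^\Delta(2k)^{2s}(2kx)^j .
\label{eq:overfitted}
\end{align}
Lemma \ref{lem:geometric} yields
\begin{align}
E_F(\pr(S_0\mid y))\le2e^\Delta(2k)^{2s+1}x.
\label{eq:S0}
\end{align}
For an overfitted model of size $s+1$, Condition (A5) reads $\frac12\log(gn)-\omega\tau(s+1)\log b_n\to\infty$. Thus $s=o(\log h)$ and $(2k)^{2s+1}=h^{o(1)}$.

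\subsection{Sum across models of size $|\gamma|_0>s$}

There are $\binom qm\le q^m/m!$ models of size $m=s+j$, and
\[
k^{s+m}\binom qs^{\rho}\binom qm^{1-\rho}\le\frac{k^s}{(s!)^{\rho}}\,\frac{k^m}{(m!)^{1-\rho}}\,q^{s+j(1-\rho)}\le Lq^{s+j(1-\rho)}.
\]
Here $L\ge1$ is a constant, because $\rho$ and $1-\rho$ are bounded away from zero. By \eqref{eq:single}, any set $S$ of models of size $s+j$ with $\lambda_\gamma\ge\ell$ satisfies
\begin{align}
E_F(\pr(S\mid y))\le Le^\Delta q^sx^je^{-a_2\nu\rho\ell/2}.
\label{eq:size}
\end{align}
Take $\ell=0$ and sum over $j\ge1$. Lemma \ref{lem:geometric} yields
\begin{align}
E_F(\pr(S_2\mid y))\le2Le^\Delta q^sx.
\label{eq:S2}
\end{align}

\subsection{Sum across models of size $|\gamma|_0\le s$}

Now take $\nu=1/2$ and put $\zeta=e^{-a_2\underline\lambda/(8\kappa)}$. By \eqref{eq:size}, the wrong models of size $s$ contribute at most $Le^\Delta q^s\zeta$. Those of size $s-i$, $i\ge1$, contribute at most $Le^\Delta q^s(\zeta/x)^i$. Since $\rho\le1/2$, both $1$ and $1/x$ are at most $q^{c/2}(gn)^{1/4}$. Since $s\ge1$, we also have $h^{\epsilon/2}\le q^{s\epsilon+c/2}(gn)^{1/4}$. Lemma \ref{lem:geometric} yields
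\begin{align}
E_F(\pr(S_1\mid y))\le Le^\Delta q^s\zeta\Big(1+\frac2x\Big)\le3Le^\Delta h^{-\epsilon/2}\,\zeta\,q^{s(1+\epsilon)+c}(gn)^{1/2}.
\label{eq:S1}
\end{align}

To conclude, insert \eqref{eq:slack} in \eqref{eq:S0} and \eqref{eq:S2}, and use $a_2\ge1-\epsilon$ for large $n$ in \eqref{eq:S1}. Each of the three expectations is then at most its claimed bound times $e^\Delta h^{-\epsilon/(2\kappa)+o(1)}$. This factor does not involve $r$. For large $n$ it is at most $e^\Delta$, and under (C) it is at most $1$. \qed

\section{Alternative to Theorem \ref{thm:pp}(i)}
\label{sec:alternative}

This section is not needed for Theorem \ref{thm:pp}. It serves readers who would impose (A5) only on non-overfitted models. For general priors, Proposition \ref{prop:examples}(iii) shows that $s$ must then be restricted in some other way. Call the prior nested if, for each overfitted $\gamma$, the submatrix of $V_\gamma^{-1}$ indexed by $\gamma^*$ is $V_{\gamma^*}^{-1}$. Zellner's prior is nested, as are the Normal shrinkage and ICAR+ priors of the source.

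\begin{prop}
\label{prop:nested}
In the setting of Proposition \ref{prop:moment}, assume (B1) and a nested prior, and let $\Delta'=\min\{\Delta,\|\mu\|^2/(c_1gn)^2\}$. For overfitted $\gamma$ of size $s+j$,
\[
E_F\big(B_{\gamma\gamma^*}^\rho\big)\le e^{\Delta'/\nu}k^j(gn)^{-\rho j/2}.
\]
Moreover, $E_F(\pr(S_0\mid y))\le2k\,e^{\Delta'/\nu}(s+1)qh^{-\rho}$.
\end{prop}

Under (A3), (A4), (B2) and $\Delta'=o(\log h)$, inequality \eqref{eq:slack} then gives the printed rate $(s+1)qh^{-r}$ for any $s$. Likewise, the proviso in Theorem \ref{thm:bf}(i) can be replaced by $\Delta'=o(\log d_n)$.

\begin{proof}
Let $G=\tW_\gamma^T\tW_\gamma$, $\Lambda=(gV_\gamma)^{-1}$ and $A=T_\gamma-T_{\gamma^*}$. As $T_\gamma=\tW_\gamma(G+\Lambda)^{-1}\tW_\gamma^T$,
\[
z^TT_\gamma z=\max_\eta\big\{2z^T\tW_\gamma\eta-\eta^T(G+\Lambda)\eta\big\}.
\]
Restricting $\eta$ to be supported on $\gamma^*$ gives $z^TT_{\gamma^*}z$, so $0\preceq A\preceq I$. The maximizer is linear in $z$, and so meets this restriction on a subspace of codimension at most $j$. On that subspace $z^TAz=0$. Hence $A\preceq H$ for a projection $H$ of rank at most $j$.

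Since $T_\gamma\succeq T_{\gamma^*}$, the $s$ largest eigenvalues of $T_\gamma$ dominate those of $T_{\gamma^*}$. The next $j$ are at least $a_1$. The ratio of determinants in \eqref{eq:bf} equals $|I-T_\gamma|/|I-T_{\gamma^*}|$, and is thus at most $(c_1gn)^{-j}$.

We have $\mu^TA\mu\le(a_2-a_1)\|\mu\|^2\le\Delta$. Also, comparing the maximum for $z=\mu$ with the value at $\eta^*$, padded with zeroes, gives
\[
\mu^TA\mu\le(\Lambda\eta^*)^T(G+\Lambda)^{-1}\Lambda\eta^*\le\|G^{-1/2}\Lambda\eta^*\|^2\le\frac{\|G^{1/2}\eta^*\|^2}{(c_1gn)^2}=\frac{\|\mu\|^2}{(c_1gn)^2}.
\]
Therefore $\ty^TA\ty\le(1+\nu)\|H\xi\|^2+(1+1/\nu)\Delta'$. Lemma \ref{lem:mgf} with $u=0$ and $t=(1+\nu)\rho$, for which $1-t\kappa=\nu^2$, proves the first claim. For the second, replace $e^\Delta k^{s+m}$ by $e^{\Delta'/\nu}k^j$ on the left of \eqref{eq:overfitted}, use $\binom{s+j}{s}\le(s+1)^j$, and apply Lemma \ref{lem:geometric}.
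\end{proof}

\section{Proof of Proposition \ref{prop:examples}}

In the examples claimed to be admissible, $q$ is fixed, (A1)--(A4), (B1) and (B2) hold by construction, and $\lambda_\gamma$ is at least a constant times $n$ whenever $\gamma^*\not\subseteq\gamma$. With $c=1$, $p(\gamma)$ is non-increasing in the model size. The other conditions of the source then follow from $\log n\to\infty$ and $\log n=o(\lambda_\gamma/\log\lambda_\gamma)$. Throughout, $z=W^Ty/n^{1/2}$.

\subsection{Part (i)}

Let $q=2$, $\bar q=1$, $\gamma^*=\{1\}$, $\eta^*=1$ and $V_\gamma=1$. Take two columns of squared norm $n$ and inner product $n\phi$. Then $\Delta=0$ and $\underline\lambda=n(1-\phi^2)$. The variables $z_1+z_2$ and $z_2-z_1$ are independent, the first has mean at least $n^{1/2}$, and
\[
z_2-z_1\sim N\big(-(1-\phi)n^{1/2},\,2\omega(1-\phi)\big).
\]
On the event $\{z_2\ge z_1,\ z_1+z_2\ge n^{1/2}\}$ we have $z_2^2\ge\max\{z_1^2,n/4\}$. For large $n$, $\{2\}$ is then the most probable of the three models, so it has posterior probability at least $1/3$. The event has probability $\exp\{-(1+o(1))n(1-\phi)/(4\omega)\}$, which is the claim.

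\subsection{Part (ii)}
\label{ssec:ex_shrink}

From now on $\bar q=q$, $W^TW=nI$ and $V_\gamma=v_\gamma I$. Up to a term common to all models,
\begin{align}
2\log p(y\mid\gamma)=-|\gamma|_0\log(1+nv_\gamma)+\Big(1-\frac1{1+nv_\gamma}\Big)\sum_{i\in\gamma}z_i^2 .
\label{eq:orth}
\end{align}
Let $q=4$, $\gamma^*=\{1,2\}$ and $\eta^*=(n,1)^T$. Then $\underline\lambda=n$, and all printed bounds vanish for fixed $r>0$. Fix a model $\gamma'$ containing $1$, and set $v_{\gamma'}=2$ and $v_\gamma=1$ otherwise.

We have $z_1^2=n^3(1+o_P(1))$ and $z_i^2=O_P(n)$ for $i>1$. The coefficient of $z_1^2$ in \eqref{eq:orth} is larger for $\gamma'$ than for any other model, by at least $(1+o(1))/(2n)$. So $\log p(y\mid\gamma')$ exceeds all the others by at least $n^2(1+o_P(1))/4$, and $p(\gamma'\mid y)\to1$ in probability. Choose $\gamma'=\{1,2,3\}$, $\{1,3\}$ and $\{1,3,4\}$ for $S_0$, $S_1$ and $S_2$ respectively. The first two choices also violate the conclusions of Theorem \ref{thm:bf} with $d_n=\log n$.

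\subsection{Part (iii)}

Let $q=s+1$ and $\gamma^*=\{1,\ldots,s\}$, with equal coefficients. Then $S_0$ consists of the full model $\gamma^+$, and $p(\gamma^+)=p(\gamma^*)$. Set $v_{\gamma^*}=v$ and $v_\gamma=1$ otherwise. The two examples are
\[
(s,v,\|\mu\|^2)=(1,\,1/2,\,n\theta_n)\qquad\text{and}\qquad(s,v,\|\mu\|^2)=(\lceil\theta_n/\log2\rceil,\,2,\,n).
\]
By \eqref{eq:orth}, $2\log B_{\gamma^+\gamma^*}=R-\log(1+n)+nz_q^2/(1+n)$, where
\[
R=s\log\frac{1+nv}{1+n}+\Big(\frac1{1+nv}-\frac1{1+n}\Big)\sum_{i\le s}z_i^2 .
\]
In both examples $R=\theta_n(1+o_P(1))$. Hence the event
\[
D=\Big\{R\ge3\theta_n/4,\ \min_{i\le s}z_i^2\ge n/(2s)\Big\}
\]
has probability tending to $1$, and it is independent of $z_q\sim N(0,\omega)$.

Every model other than $\gamma^*$ and $\gamma^+$ omits some $i\le s$. On $D$, the total posterior odds of these models against $\gamma^+$ are at most $2^qq^q(1+n)^{q/2}e^{-n/(8s)}$, which tends to $0$. If also $z_q^2\ge\log n-\theta_n/2$, then for large $n$ we have $B_{\gamma^+\gamma^*}\ge1$ and so $p(\gamma^+\mid y)\ge1/3$. The Gaussian tail estimate gives
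\[
P_F(z_q^2\ge\log n-\theta_n/2)\ge C(\log n)^{-1/2}n^{-1/(2\omega)}e^{\theta_n/(4\omega)}
\]
for a constant $C>0$. The claim follows since $\log\log n=o(\theta_n)$. \qed

\begin{thebibliography}{}

\bibitem[Belitser and Nurushev(2019)]{bn19}
Belitser, E. and N. Nurushev (2019). General framework for projection structures. arXiv:1904.01003.

\bibitem[Belitser and Nurushev(2020)]{bn20}
Belitser, E. and N. Nurushev (2020). Needles and straw in a haystack: robust confidence for possibly sparse sequences. {\it Bernoulli} 26, 191--225.

\bibitem[Chernoff(1952)]{chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. {\it Annals of Mathematical Statistics} 23, 493--507.

\bibitem[Hsu et~al.(2012)]{hkz}
Hsu, D., S.~M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. {\it Electronic Communications in Probability} 17(52), 1--6.

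\bibitem[Martin et~al.(2017)]{mmw}
Martin, R., R. Mess, and S.~G. Walker (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. {\it Bernoulli} 23, 1822--1847.

\bibitem[Rahnama Rad(2009)]{rad}
Rahnama Rad, K. (2009). Sharp sufficient conditions on exact sparsity pattern recovery. arXiv:0910.0456.

\bibitem[Rossell(2022)]{rossell}
Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. {\it Bayesian Analysis} 17, 565--591. Preprint arXiv:1806.04071.

\bibitem[Rossell et~al.(2024)]{rssg}
Rossell, D., A.~K. Seong, I. Saez, and M. Guindani (2024). Semi-parametric local variable selection under misspecification. arXiv:2401.10235. Journal version: {\it Biometrika} (2025), doi:10.1093/biomet/asae068.

\end{thebibliography}

\end{document}
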